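# The Cost of Stabilizing the Determinant in Koopman Generalization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Koopman generalization bounds charge each weight matrix a determinant factor that diverges as the matrix loses rank. Experiments replace this factor by a stabilized one, and in the one-dimensional Brownian space the divergence is absent. We ask whether a suitable reproducing kernel Hilbert space (RKHS) makes the stabilization valid, and at what cost. We first determine the Sobolev Koopman norm of a matrix of arbitrary shape and rank on a bounded input domain, up to constants independent of the matrix. Each additional half derivative stabilizes exactly one singular value. This yields multi-output Rademacher bounds that remain finite across changes of rank. We then prove that the same expression is a lower bound for all kernels of the same smoothness, without stationarity or isotropy assumptions. For arbitrary RKHSs of continuous functions, each dimension annihilated by a layer costs half a derivative. Finally, every infinite-dimensional RKHS of continuous functions that is preserved by invertible affine maps incurs the full determinant factor and admits no nonzero singular layer.

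## 1 Introduction

The Koopman approach to generalization writes a deep network as a product of composition operators and multiplies their norms. In Sobolev spaces, an injective weight matrix with $\|W\|\ge1$ contributes a factor of order

$$
\frac{\|W\|^{s}}{\det(W^\top W)^{1/4}}
$$

(Hashimoto et al., 2024). Mohammadigohari, Borsani, and Di Fatta (2026) prove multi-output versions of this bound and place two other expressions beside it. In the one-dimensional Brownian RKHS they obtain the factor $|W|^{1/2}$, which has no singularity. In experiments they use the stabilized factors

$$
\frac{\|W\|^{s}}{\det(I+W^\top W)^{1/4}},
\qquad
\frac{\|W\|}{\det(I+W^\top W)^{1/4}}. \tag{1}
$$

They stress that these are only proxies, and leave the rank-deficient case to a different function-space analysis.

This leads to the question studied here. *Is the singular determinant a defect of Sobolev spaces that a better kernel would remove? If it is not, what does stabilization cost?*

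*The Sobolev answer.* For a layer from $\mathbb R^d$ to $\mathbb R^{d'}$, let $s$ and $s'$ be the Sobolev orders on the two sides. Put $\gamma=(s'-d'/2)-(s-d/2)$, the pointwise smoothness spent on the layer. We show that the Koopman norm is comparable to

$$
\Lambda_{s,\gamma}(W):=\sup_{0<t\le1}\lambda_W(t),
\qquad
\lambda_W(t):=\frac{t^{\gamma}\,(t^2+\|W\|^2)^{s/2}}{\det(t^2I_d+W^\top W)^{1/4}}. \tag{2}
$$

For $\gamma=0$, the limit $t\to0$ is the known determinant factor. The value at $t=1$ has the form of the first proxy in (1).

*The answer for other kernels.* No kernel of the same smoothness improves on (2). The reason is that a Hilbert space cannot contain all rotations and translations of a function, with bounded norms, unless that function has extra regularity in the mean-square sense.

**Contributions.**

- **Sharp layer estimate.** We prove the two-sided estimate (2) for all matrices and derive a Rademacher bound with no rank or width condition (Theorem 1 and Corollary 1).
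- **Optimality over kernels.** The lower bound holds for every pair of kernels with the same smoothness exponents (Theorem 2).
- **Cost of rank deficiency.** In arbitrary layer-dependent RKHSs, every lost dimension costs half a derivative, and these costs add over the layers (Theorem 3 and Corollary 2).
- **One space for all layers.** Affine invariance alone forces the determinant factor in infinite dimensions, with constant one for symmetric matrices (Theorem 4).

## 2 Related Work

**Koopman bounds for non-injective layers.** Hashimoto et al. (2024, Section 4.3) give two upper bounds for singular weights. The first appends null-space coordinates to the network and introduces $\det(I+W^\top W)$. The added coordinates raise the required Sobolev orders. The second uses weighted operators and the product of the nonzero singular values, a factor that diverges near a drop in rank. Both contain restriction ratios that depend on the downstream function. Hashimoto et al. (2025) use $L^2$ spaces and a smoothed model, and Mohammadigohari et al. (2025, 2026) treat multitask and Brownian settings. These works prove upper bounds in chosen spaces. We know of no earlier lower bound on the determinant factor that ranges over kernels.

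For one fixed matrix between Sobolev spaces, boundedness is decided by the classical trace theorem. The new content of Theorem 1 is the sharp dependence on the matrix.

**Composition operators on RKHSs.** Boundedness for a given kernel is characterized by kernel domination; see Colbrook et al. (2026). Ikeda, Ishikawa, and Sawano (2019) and Ishikawa (2021) show that bounded composition on spaces of analytic or smooth functions strongly restricts the map. Our Lemma C.2(b) is an elementary case of Ishikawa's argument with derivatives at a repelling fixed point.

**Smoothness forced by Hilbert structure.** Schölpple and Steinwart (2023) use type and cotype to show that an RKHS can lie between two smoothness spaces only if their orders differ by an amount proportional to the dimension. Our Lemma B.2 is similar in spirit, but it needs only the Euclidean orbit of one function. Its proof factors a Fourier transform into two square-integrable parts, as in M. Riesz's criterion for absolute convergence (Zygmund, 1959, Chapter VI), and then averages over rotations.

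## 3 Preliminaries

### 3.1 Notation and function spaces

We write $B_R$ for the open Euclidean ball of radius $R$ about the origin, and $O(d)$ for the orthogonal group with Haar probability measure $dQ$. The singular values of $W\in\mathbb R^{d'\times d}$ are $w_1\ge\dots\ge w_d\ge0$, the eigenvalues of $(W^\top W)^{1/2}$. Thus $w_1=\|W\|$. Constants $c,C>0$ may change between occurrences, and $\asymp$ denotes comparability up to such constants.

Let $\widehat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The space $H^s(\mathbb R^d)$ has squared norm $\int\langle\xi\rangle^{2s}|\widehat f|^2d\xi$. The space $H^s(B_R)$ consists of restrictions, with the quotient norm.

**Throughout, an RKHS consists of continuous real functions on an open Euclidean set.** Such a space is separable, and its kernel is locally bounded by the uniform boundedness principle. A bounded sequence that converges pointwise also converges weakly. In particular, closed balls are closed under pointwise limits.

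### 3.2 Smoothness and order

Let $\Delta_hf(x)=f(x+h)-f(x)$. For $\alpha>0$, let $\mathcal C^\alpha(\Omega)$ be the local Hölder–Zygmund space. We use the following standard facts (Triebel, 1983, 1992).

- For any integer $J>\alpha$, a continuous $f$ lies in $\mathcal C^\alpha(\Omega)$ if and only if $|\Delta_h^Jf(x)|=O(|h|^\alpha)$ as $h\to0$, uniformly on compact sets.
- The space $\mathcal C^\alpha$ is preserved by multiplication by smooth functions, and $\mathcal C^\alpha\subset C^j$ for integers $j<\alpha$.
- $H^s(\mathbb R^d)\subset\mathcal C^{s-d/2}(\mathbb R^d)$ for $s>d/2$.

We let $\mathcal C^0$ denote the continuous functions.

**Definition 1 (Smoothness and order).** An RKHS is *$\alpha$-smooth* on $\Omega$ if all its elements belong to $\mathcal C^\alpha(\Omega)$. An RKHS on $\mathbb R^{d'}$ has *order* $\alpha'>0$ if it is $\alpha'$-smooth and, for each integer $J>\alpha'$, there are $c,t_0,R'>0$ such that

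$$
\sup\big\{|\Delta_h^Jf(y)|:\ \|f\|\le1,\ |y|\le R',\ |h|=t\big\}\ \ge\ c\,t^{\alpha'},
\qquad 0<t\le t_0. \tag{3}
$$

By uniform boundedness, the difference estimates in an $\alpha$-smooth RKHS hold uniformly over its unit ball.

The space $H^{s'}(\mathbb R^{d'})$ has order $\alpha'=s'-d'/2$. Indeed, the bumps $t^{\alpha'}\varphi(\cdot/t)$, with $\varphi\in C_c^\infty(B_1)$ and $\varphi(0)=1$, have bounded norms for $t\le1$ and give (3).

The natural multivariate versions of the Brownian kernel $k^{(\mathrm B)}(x,y)=(|x|+|y|-|x-y|)/2$ are

$$
\tfrac12\big(|x|+|y|-|x-y|\big),\qquad
\sum_jk^{(\mathrm B)}(x_j,y_j),\qquad
\prod_j\big(1+k^{(\mathrm B)}(x_j,y_j)\big).
$$

All three have order $1/2$. They satisfy $k(x,x)-2k(x,y)+k(y,y)\le C|x-y|$ locally, and on a coordinate axis they reduce to $k^{(\mathrm B)}$ or $1+k^{(\mathrm B)}$.

### 3.3 Koopman cost of a layer

Let $H$ and $H'$ be RKHSs on $\Omega\subset\mathbb R^d$ and $\Omega'\subset\mathbb R^{d'}$. Write $\mathcal K_\phi f=f\circ\phi$ and $\mathcal K_{W,b}f(x)=f(Wx+b)$. The norm $\|\mathcal K_\phi\|_{H'\to H}$ is taken to be infinite unless $\phi(\Omega)\subset\Omega'$ and $\mathcal K_\phi H'\subset H$. In that case it is finite by the closed graph theorem. For a set $U$ of biases, define

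$$
N(W,U):=\sup\big\{\|\mathcal K_{Q'WQ,\,b}\|_{H'\to H}:\ Q\in O(d),\ Q'\in O(d'),\ b\in U\big\}.
$$

This is the best layer bound that depends only on the singular values of $W$ and holds for all biases in $U$. The determinant bounds and the proxies (1) depend only on singular values.

## 4 Sobolev Koopman Bounds for Arbitrary Rank

### 4.1 A single layer

**Theorem 1 (Sharp Sobolev layer estimate).** *Let $R>0$, $s>d/2$, $s'>d'/2$, and $\gamma=(s'-d'/2)-(s-d/2)$. There are $c,C>0$, depending only on $d,d',s,s',R$, such that for all $W\in\mathbb R^{d'\times d}$ and $b\in\mathbb R^{d'}$,*

$$
c\,\Lambda_{s,\gamma}(W)\ \le\ \|\mathcal K_{W,b}\|_{H^{s'}(\mathbb R^{d'})\to H^s(B_R)}\ \le\ C\,\Lambda_{s,\gamma}(W).
$$

The supremum in (2) can be evaluated.

**Proposition 1 (One singular value per half derivative).** *Let $s\ge d/2$.*

*(a) For $W\ne0$, $\Lambda_{s,\gamma}(W)$ is finite if and only if $\gamma\ge\frac12\dim\ker W$.*

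*(b) If $\|W\|\ge1$ and $j\in\{0,\dots,d-1\}$, then, with constants depending only on $d$ and $s$,*

$$
\Lambda_{s,j/2}(W)\asymp\|W\|^s\prod_{i\le d-j}w_i^{-1/2}\prod_{i>d-j}(1+w_i^2)^{-1/4}.
$$

*(c) If $\gamma\ge(d-1)/2$, then for every $W$,*

$$
\Lambda_{s,\gamma}(W)=\frac{(1+\|W\|^2)^{s/2}}{\det(I+W^\top W)^{1/4}}.
$$

### 4.2 Deep multi-output networks

Fix widths $d_0,\dots,d_L$, orders $s_l>d_l/2$, and a positive-definite task matrix $\mathbf M\in\mathbb R^{m\times m}$. The space $H^s_{\mathbf M}$ has squared norm $\sum_{a=1}^m\|(\mathbf M^{-1/2}f)_a\|^2_{H^s}$. Let $\mathcal F$ consist of the networks

$$
f=g\circ\phi_L\circ\sigma_{L-1}\circ\phi_{L-1}\circ\dots\circ\sigma_1\circ\phi_1,
\qquad \phi_l(x)=W_lx+b_l,
$$

where $\|g\|_{H_{\mathbf M}^{s_L}(\mathbb R^{d_L})}\le B_g$, the matrix $W_l$ lies in a prescribed set $\mathsf W_l\subset\mathbb R^{d_l\times d_{l-1}}$, and $\phi_l(B_{R_{l-1}})\subset B_{R_l'}$ for fixed radii.

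Assume that $\sigma_l(B_{R'_l})\subset B_{R_l}$ and that $\mathcal K_{\sigma_l}:H^{s_l}(B_{R_l})\to H^{s_l}(B_{R_l'})$ is bounded. By local diffeomorphism invariance of Sobolev spaces, boundedness holds for coordinatewise $\tanh$, sigmoid, and softplus. For $x_1,\dots,x_n\in B_{R_0}$ and independent uniform sign vectors $\varepsilon_i\in\{\pm1\}^m$, put

$$
\widehat{\mathfrak R}_n^m(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\Big|\sum_{i=1}^n\langle\varepsilon_i,f(x_i)\rangle\Big|.
$$

**Corollary 1 (Rademacher bound without rank conditions).** *Let $\kappa$ bound the diagonal of the kernel of $H^{s_0}(\mathbb R^{d_0})$. Let $\gamma_l=(s_l-d_l/2)-(s_{l-1}-d_{l-1}/2)$, and let $C_l$ be the upper constant of Theorem 1 for layer $l$. Then*

$$
\widehat{\mathfrak R}_n^m(\mathcal F)\le B_g\sqrt{\frac{\kappa\operatorname{Tr}(\mathbf M)}n}\ \prod_{l=1}^{L-1}\|\mathcal K_{\sigma_l}\|\ \prod_{l=1}^LC_l\sup_{W\in\mathsf W_l}\Lambda_{s_{l-1},\gamma_l}(W).
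$$

If $\gamma_l\ge(d_{l-1}-1)/2$ for every $l$, Proposition 1(c) gives a bound with fully stabilized determinants. It holds for the unmodified network, covers all ranks simultaneously, and contains no function-dependent restriction ratio.

## 5 Lower Bounds for General Kernels

### 5.1 Kernels of a given order

**Theorem 2 (Optimality over kernels).** *Let $H$ be any $\alpha$-smooth RKHS on $B_R\subset\mathbb R^d$, with $\alpha\ge0$. Let $H'$ be any RKHS of order $\alpha'>0$ on $\mathbb R^{d'}$. Put $s=\alpha+d/2$ and $\gamma=\alpha'-\alpha$. There are $c,R'>0$ such that for every $W\in\mathbb R^{d'\times d}$,*

$$
N\big(W,\{b:|b|\le R'+\|W\|\}\big)\ \ge\ c\,\Lambda_{s,\gamma}(W).
$$

**Remark 1 (The two proxies).** If $\gamma<(d-1)/2$, the lower bound is infinite at every rank-one matrix. Neither expression in (1) is then a valid layer bound, whatever the kernels in Theorem 2. Thus the smoothness spent in Proposition 1(c) is necessary. The orders $s_l=(d_l+0.1)/2$ in the experiments of Mohammadigohari et al. (2026) correspond to $\gamma=0$.

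Moreover, $\lambda_W(1)$ is at least $\|W\|^{s-1}$ times the second expression in (1). That expression therefore fails for large weights, for every $\gamma$, whenever $d\ge3$, or $d=2$ and $\alpha>0$.

### 5.2 Rank-deficient layers

The next result makes no assumption on the order of $H'$.

**Theorem 3 (Half a derivative per lost dimension).** *Let $H$ be an RKHS that is $\alpha$-smooth near $0\in\mathbb R^d$, with $\alpha\ge0$, and let $H'$ be any RKHS. If $W\ne0$ and $N(W,U)<\infty$ for an open set $U$, then $H'$ is $(\alpha+\frac12\dim\ker W)$-smooth on $U$.*

**Corollary 2 (Accumulation with depth).** *Let $H_0,\dots,H_L$ be arbitrary RKHSs on neighborhoods of the origins of $\mathbb R^{d_0},\dots,\mathbb R^{d_L}$. Suppose that $W_l\ne0$ and that $N(W_l,U_l)<\infty$ from $H_l$ to $H_{l-1}$, where $U_l$ is an open ball about $0$. Then $H_l$ is $\beta_l$-smooth on $U_l$, where*

$$
\beta_l=\frac12\sum_{j=1}^l\dim\ker W_j .
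$$

*No larger exponent holds in general.*

For example, the MNIST network of Mohammadigohari et al. (2026) has a $10\times2048$ layer. A Koopman bound for such a layer in terms of singular values requires a terminal RKHS that is $1019$-smooth on the bias region.

### 5.3 One space for all layers

Call an RKHS on $\mathbb R^d$ *affine invariant* if composition with every invertible affine map preserves it. No isometry or uniform bound is assumed. Invariance under translations and under the class $\{\|W\|\le C,\ |\det W|\ge D\}$ suffices when $0<D<1<C$, because that class generates $GL(d)$.

**Theorem 4 (Determinant law).** *Let $H$ be an infinite-dimensional affine-invariant RKHS on $\mathbb R^d$. Then $\alpha_*:=\sup\{\alpha\ge0:H\text{ is }\alpha\text{-smooth}\}$ is finite, and the following hold with $s=\alpha_*+d/2$.*

*(a) Every invertible symmetric $W$ satisfies*

$$
\|\mathcal K_W\|_{H\to H}\ \ge\ \frac{\|W\|^{s}}{|\det W|^{1/2}}.
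$$

*For general invertible $W$, the same holds after dividing the right side by the finite constant $\sup_{Q\in O(d)}\|\mathcal K_Q\|$.*

*(b) No nonzero singular matrix $W$ satisfies $\mathcal K_WH\subset H$.*

On $H^s(\mathbb R^d)$, orthogonal maps are isometries and $\|\mathcal K_W\|\le\max\{1,\|W\|\}^s|\det W|^{-1/2}$ (Hashimoto et al., 2024). Hence (a) is an equality there for $\|W\|\ge1$. For $\|W\|=1$, the lower bound $|\det W|^{-1/2}$ does not depend on the space at all.

For the kernel $1+k^{(\mathrm B)}$ on $\mathbb R$, we have $s=1$ and the right side in (a) is $|W|^{1/2}$. The Brownian factor is therefore the determinant factor in dimension one. It has no singularity because the norm and the determinant vanish together.

**Remark 2 (Matrix-valued kernels).** If a vector-valued RKHS has kernel $K$, the functions $v^\top f$ form the RKHS of $v^\top Kv$ under the quotient norm. Passing to these quotients cannot increase a Koopman norm. Theorems 2–4 thus apply in every output direction $v$ that meets their hypotheses, also for nonseparable kernels.

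## 6 Limitations

The lower bounds concern layerwise operator norms. They do not show that the Rademacher complexity itself diverges near singular weights. They also rely on Hilbert structure: on the Banach space of Lipschitz functions with norm $|f(0)|+\operatorname{Lip}(f)$, one has $\|\mathcal K_W\|\le\max\{1,\|W\|\}$.

The constants in Theorems 1 and 2 depend on the dimensions and the spaces, so Corollary 1 is not width independent. Spaces of infinitely smooth functions can admit singular layers if affine invariance is given up. For example, every linear contraction acts contractively on the RKHS of $e^{x\cdot y}$. This is consistent with Theorem 3.

## 7 Conclusion

The determinant in Koopman bounds comes from the use of Hilbert spaces, and no kernel of the same order removes it. It can be stabilized one singular value at a time, at a cost of exactly half a derivative each. Sobolev spaces attain this trade-off, and the Brownian factor is the one-dimensional case of the same determinant law.

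## Appendix A. Proofs of the Sobolev Bounds

### A.1 A Gaussian integral

**Lemma A.1.** *In the setting of Theorem 1, let*

$$
E(\zeta)=\int_{\mathbb R^{d'}}\langle\xi\rangle^{-2s'}e^{-|\zeta-W^\top\xi|^2}d\xi .
$$

*Then $E(\zeta)\le C\Lambda_{s,\gamma}(W)^2\langle\zeta\rangle^{-2s}$ for all $\zeta\in\mathbb R^d$, with $C$ independent of $W$.*

*Proof.* Write $\Lambda=\Lambda_{s,\gamma}(W)$ and $\alpha'=s'-d'/2$. Since $s>d/2$, we have $\Lambda\ge\lambda_W(1)\ge1$. The Gamma integral gives

$$
\langle\xi\rangle^{-2s'}=\frac2{\Gamma(s')}\int_0^\infty t^{2s'}e^{-t^2(1+|\xi|^2)}\frac{dt}t .
$$

Completing the square gives

$$
\int e^{-t^2|\xi|^2-|\zeta-W^\top\xi|^2}d\xi
=\frac{\pi^{d'/2}\exp\!\big(-t^2\zeta^\top(t^2I_d+W^\top W)^{-1}\zeta\big)}{\det(t^2I_{d'}+WW^\top)^{1/2}} .
$$

Use $\det(t^2I_{d'}+WW^\top)=t^{2(d'-d)}\det(t^2I_d+W^\top W)$ and put $u=t/(t^2+w_1^2)^{1/2}$. Then

$$
E(\zeta)\le C\int_0^\infty\frac{t^{2\alpha'+d}}{\det(t^2I_d+W^\top W)^{1/2}}\,e^{-u^2|\zeta|^2}e^{-t^2}\frac{dt}t . \tag{4}
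$$

*The range $t\ge w_1$.* Here $u^2\ge1/2$, and the fraction in (4) is at most $t^{2\alpha'}$. Since $\alpha'>0$, this range contributes at most $Ce^{-|\zeta|^2/2}\le C\Lambda^2\langle\zeta\rangle^{-2s}$.

*The range $t<w_1$.* Since $2\alpha'+d=2\gamma+2s$, the fraction equals $\lambda_W(t)^2u^{2s}$. For $t\ge1$ we have $\lambda_W(t)\le t^{\gamma+s}\lambda_W(1)$. Hence $\lambda_W(t)^2e^{-t^2}\le C\Lambda^2$ for all $t>0$. With $v=t/w_1$ we have $v/\sqrt2\le u\le v$. This range therefore contributes at most

$$
C\Lambda^2\int_0^1v^{2s}e^{-v^2|\zeta|^2/2}\frac{dv}v\le C\Lambda^2\langle\zeta\rangle^{-2s}. \qquad\blacksquare
$$

### A.2 Proofs of the results in Section 4

*Proof of Theorem 1.* Translations are isometries of $H^{s'}(\mathbb R^{d'})$, so take $b=0$. For $f$ in this space, let $G(x)=e^{-|x|^2/4}f(Wx)$. Since $\widehat f\in L^1$, Fourier inversion gives

$$
\widehat G(\zeta)=C\int\widehat f(\xi)\,e^{-|\zeta-W^\top\xi|^2}d\xi .
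$$

By the Cauchy–Schwarz inequality,

$$
|\widehat G(\zeta)|^2\le C\,E(\zeta)\int\langle\xi\rangle^{2s'}|\widehat f(\xi)|^2e^{-|\zeta-W^\top\xi|^2}d\xi .
$$

Multiply by $\langle\zeta\rangle^{2s}$, apply Lemma A.1, and integrate in $\zeta$. This gives $\|G\|_{H^s}\le C\Lambda_{s,\gamma}(W)\|f\|_{H^{s'}}$.

Fix $\psi\in C_c^\infty(\mathbb R^d)$ equal to $e^{|x|^2/4}$ on $B_R$. Multiplication by $\psi$ is bounded on $H^s$, and $\psi G=f\circ W$ on $B_R$. This proves the upper bound.

Orthogonal maps are isometries of both spaces, so $N(W,U)=\|\mathcal K_{W,b}\|$ for every nonempty $U$. The lower bound is therefore a case of Theorem 2, whose proof does not use Theorem 1. $\blacksquare$

*Proof of Proposition 1.* (a) The function $\lambda_W$ is continuous on $(0,1]$. As $t\to0$, it is asymptotic to a positive multiple of $t^{\gamma-\frac12\dim\ker W}$.

(b) For $t\le1\le w_1$,

$$
\lambda_W(t)\asymp w_1^s\prod_{i\le d-j}\max\{t,w_i\}^{-1/2}\prod_{i>d-j}\max\{1,w_i/t\}^{-1/2}.
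$$

The right side is at most $w_1^s\prod_{i\le d-j}w_i^{-1/2}\prod_{i>d-j}\max\{1,w_i\}^{-1/2}$. If $w_{d-j}>0$, equality holds at $t=\min\{1,w_{d-j}\}$. If $w_{d-j}=0$, both sides of the claim are infinite by (a).

(c) Write

$$
\lambda_W(t)=t^{\gamma-\frac{d-1}2}\,(t^2+w_1^2)^{\frac s2-\frac14}\prod_{i=2}^d\Big(\frac{t^2}{t^2+w_i^2}\Big)^{1/4}.
$$

Every factor is nondecreasing in $t$, so the supremum is attained at $t=1$. $\blacksquare$

*Proof of Corollary 1.* Applying Theorem 1 to a minimal-norm extension bounds $\mathcal K_{\phi_l}:H^{s_l}(B_{R'_l})\to H^{s_{l-1}}(B_{R_{l-1}})$ by $C_l\Lambda_{s_{l-1},\gamma_l}(W_l)$. Composition commutes with $\mathbf M^{-1/2}$, so the scalar operator bounds also hold in the weighted vector norms.

Thus $\mathcal F$ lies in the ball of radius $A$ in $H^{s_0}_{\mathbf M}(B_{R_0})$, where $A$ is $B_g$ times the two products in the statement. This space has kernel $k\mathbf M$ with $k(x,x)\le\kappa$. As in Lemma A.1 of Mohammadigohari et al. (2026), the reproducing property and Jensen's inequality give

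$$
\widehat{\mathfrak R}^m_n(\mathcal F)\le\frac An\Big(\mathbb E\Big\|\sum_ik(\cdot,x_i)\mathbf M\varepsilon_i\Big\|^2\Big)^{1/2}
=\frac An\Big(\sum_ik(x_i,x_i)\operatorname{Tr}(\mathbf M)\Big)^{1/2}.
$$

The right side is at most $A\sqrt{\kappa\operatorname{Tr}(\mathbf M)/n}$. $\blacksquare$

## Appendix B. An Inequality for Euclidean Orbits

Throughout this appendix, $0<\rho\le1$, $\alpha\ge0$, and $H$ is an $\alpha$-smooth RKHS on $B_\rho\subset\mathbb R^d$ with kernel $k$. For a continuous function $F$ on $B_{2\rho}$, define

$$
[F]:=\sup\big\{\|F(Q\,\cdot+a)\|_H:\ Q\in O(d),\ |a|<\rho\big\}.
$$

The value is infinite if one of these functions is not in $H$. Constants may depend on $H$, $\alpha$, $\rho$, and the difference order, but on nothing else.

**Lemma B.1 (Testing against a measure).** *Let $r=\lfloor\alpha\rfloor+1$ and $0<\tau\le1$. Let $\mu$ be a finite signed measure, compactly supported in $B_{\rho/4}$, such that*

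$$
\int_{O(d)}|\widehat\mu(Q\xi)|^2dQ\le D^2\min\{1,\tau|\xi|\}^{2r}\qquad\text{for all }\xi\in\mathbb R^d. \tag{5}
$$

*Then $\big|\int F\,d\mu\big|\le C\,[F]\,D\,\tau^\alpha$ whenever $[F]<\infty$.*

*Proof.* Choose a radial $\chi\in C_c^\infty(B_\rho)$ equal to $1$ on $B_{\rho/2}$, and $\chi_0\in C_c^\infty(B_{\rho/4})$ with integral $1$. Then $\theta=\chi*\chi_0$ belongs to $C_c^\infty(B_{2\rho})$ and equals $1$ on $B_{\rho/4}$.

*Factorization.* Let $(u_j)$ be an orthonormal basis of $H$, and expand

$$
F(Qx+a)=\sum_jc_j(Q,a)u_j(x).
$$

The coefficients are continuous in $(Q,a)$, because bounded pointwise convergence implies weak convergence. Also $\sum_jc_j^2\le[F]^2$ and $\sum_ju_j(x)^2=k(x,x)$, which justifies termwise integration below. Since $\chi$ is radial, for every $Q$,

$$
\begin{aligned}
\widehat{\theta F}(\xi)&=\iint\chi(x)\chi_0(a)F(Qx+a)e^{-i\xi\cdot(Qx+a)}\,dx\,da\\
&=\sum_j\widehat{\chi u_j}(Q^\top\xi)\ \widehat{\chi_0c_j(Q,\cdot)}(\xi).
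\end{aligned}
$$

Put $P(\xi)=\sum_j|\widehat{\chi u_j}(\xi)|^2$ and $S_Q(\xi)=\sum_j|\widehat{\chi_0c_j(Q,\cdot)}(\xi)|^2$. Then

$$
|\widehat{\theta F}(\xi)|\le P(Q^\top\xi)^{1/2}S_Q(\xi)^{1/2}. \tag{6}
$$

Plancherel's theorem gives $\int P=(2\pi)^d\int\chi(x)^2k(x,x)\,dx<\infty$ and $\int S_Q\le C[F]^2$. In particular, $\widehat{\theta F}\in L^1$.

*Averaging over rotations.* Fourier inversion gives

$$
\int F\,d\mu=\int\theta F\,d\mu=(2\pi)^{-d}\int\widehat{\theta F}\;\overline{\widehat\mu}\,d\xi .
$$

Insert (6), average over $Q$, and apply the Cauchy–Schwarz inequality in $(Q,\xi)$. A change of variables and (5) yield

$$
\Big|\int F\,d\mu\Big|^2\le C[F]^2\iint P(\xi)|\widehat\mu(Q\xi)|^2\,dQ\,d\xi
\le C[F]^2D^2\int P(\xi)\min\{1,\tau|\xi|\}^{2r}d\xi . \tag{7}
$$

*Using the smoothness of $H$.* The average of $|e^{ih\cdot\xi}-1|^{2r}$ over $h\in B_\tau$ is a continuous positive function of $\tau|\xi|>0$. It is comparable to $(\tau|\xi|)^{2r}$ near zero and has a positive limit at infinity. It is therefore at least $c\min\{1,\tau|\xi|\}^{2r}$.

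For $|h|\le\tau$, Plancherel's theorem and Parseval's identity in $H$ give

$$
\begin{aligned}
\int P(\xi)|e^{ih\cdot\xi}-1|^{2r}d\xi&=(2\pi)^d\int\sum_j|\Delta_h^r(\chi u_j)(x)|^2dx\\
&=(2\pi)^d\int\sup_{\|f\|_H\le1}|\Delta_h^r(\chi f)(x)|^2dx .
\end{aligned}
$$

Each $\chi f$ is a compactly supported element of $\mathcal C^\alpha(\mathbb R^d)$, and $r>\alpha$. By uniform boundedness, the last integrand is at most $C\tau^{2\alpha}$. It vanishes outside $B_{\rho+r}$. Hence the last integral in (7) is at most $C\tau^{2\alpha}$. $\blacksquare$

**Lemma B.2 (Gain on slices).** *Let $0\le q\le d-1$ and $J\ge\alpha+d+1$ be integers, and let $0<\tau\le\rho/(8J)$. For $z\in\mathbb R^q$, write $(0,z)\in\mathbb R^{d-q}\times\mathbb R^q$. Then*

$$
\Big(\int_{|z|<\rho/8}|\Delta^J_{\tau e_1}F(0,z)|^2dz\Big)^{1/2}\le C\,[F]\,\tau^{\alpha+q/2}.
$$

*For $q=0$, the left side means $|\Delta_{\tau e_1}^JF(0)|$.*

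*Proof.* Let $g$ be real, supported in $\{|z|\le\rho/8\}$, with $\|g\|_{L^2}=1$. Define $\mu$ by

$$
\int F\,d\mu=\int\Delta^J_{\tau e_1}F(0,z)\,g(z)\,dz .
$$

It is compactly supported in $B_{\rho/4}$. If $\xi''$ denotes the last $q$ coordinates of $\xi$, then

$$
|\widehat\mu(\xi)|\le2^J\min\{1,\tau|\xi_1|\}^J\,|\widehat g(\xi'')|.
$$

Let $\vartheta$ be uniform on the unit sphere of $\mathbb R^d$. We claim that for all $\eta>0$,

$$
\mathbb E|\widehat\mu(\eta\vartheta)|^2\le C\tau^q\min\{1,\tau\eta\}^{2J-q}. \tag{8}
$$

This is immediate for $q=0$. For $q\ge1$, the vector $\vartheta''$ has density $c(1-|z|^2)^{(d-q-2)/2}$ on the unit ball, and $\int|\widehat g(\eta z)|^2dz=(2\pi)^q\eta^{-q}$.

*The case $q\le d-2$.* The density is bounded. The expectation is therefore at most

$$
C\eta^{-q}\min\{1,\tau\eta\}^{2J}=C\tau^q(\tau\eta)^{-q}\min\{1,\tau\eta\}^{2J},
$$

which implies (8).

*The case $q=d-1$.* The density is $c/|\vartheta_1|$, and

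$$
\frac{\min\{1,\tau\eta|\vartheta_1|\}^{2J}}{|\vartheta_1|}\le\tau\eta\,\min\{1,\tau\eta\}^{2J-1}.
$$

The expectation is at most $C\tau^q(\tau\eta)^{1-q}\min\{1,\tau\eta\}^{2J-1}$. Since $q\ge1$, this also implies (8).

Finally, $2J-q\ge2(\lfloor\alpha\rfloor+1)$, so (5) holds with $D=C\tau^{q/2}$. Apply Lemma B.1 and take the supremum over $g$. $\blacksquare$

## Appendix C. Proofs of the Lower Bounds

Restriction to a smaller ball produces an RKHS and does not increase norms. We apply Appendix B to such restrictions of $H$.

Given $W\ne0$ and a unit vector $v\in\mathbb R^{d'}$, the singular value decomposition provides orthogonal $Q',Q_0$ such that $A=Q'WQ_0$ satisfies

$$
Ae_1=w_1v,\qquad |Ae_j|=w_j\quad(1\le j\le d).
$$

For a function $f$ and a point $y$, put $F(x)=f(y+Ax)$. Then

$$
F(Qx+a)=f\big(Q'WQ_0Qx+(y+Aa)\big). \tag{9}
$$

In particular, $[F]\le N(W,U)\|f\|_{H'}$ whenever $y+AB_\rho\subset U$.

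### C.1 Rank-deficient layers

*Proof of Theorem 3.* Fix a compact $K\subset U$. Choose $\rho\le1$ so that $H$ is $\alpha$-smooth on $B_\rho$ and $K+B_{w_1\rho}\subset U$. Let $q=\dim\ker W\le d-1$, and fix an integer $J\ge\alpha+d+1$.

For $f\in H'$, $y\in K$, and a unit vector $v$, the function $F$ above does not depend on its last $q$ variables. The integrand in Lemma B.2 is therefore constant, and

$$
|\Delta^J_{\tau w_1v}f(y)|\le C\,N(W,U)\,\|f\|_{H'}\,\tau^{\alpha+q/2},\qquad 0<\tau\le\rho/(8J).
$$

The estimate is uniform in $y$ and $v$. Since $J>\alpha+q/2$, it follows that $f\in\mathcal C^{\alpha+q/2}(U)$. $\blacksquare$

*Proof of Corollary 2.* The space $H_0$ is $0$-smooth, so the first claim follows from Theorem 3 by induction.

For sharpness, fix $\epsilon>0$, put $\beta_0=0$, and take $H_l=H^{s_l}(B_{R_l})$ with $s_l=d_l/2+\beta_l+\epsilon$. Choose the radii successively so that all the affine maps of layer $l$ send $B_{R_{l-1}}$ into $B_{R_l}$. Theorem 1 and Proposition 1(a) give $N(W_l,U_l)<\infty$. The bumps in Section 3.2 show that $H_l$ is not $\beta$-smooth on $U_l$ for any $\beta>\beta_l+\epsilon$. $\blacksquare$

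### C.2 Kernels of a given order

**Lemma C.1 (Two-scale inequality).** *Let $H$ be as in Appendix B, let $s=\alpha+d/2$, and let $J\ge\alpha+d+1$ be an integer. Let $f$ be continuous on $\mathbb R^{d'}$, and define $F$ from $f,y,v,W$ as above. For $0<\epsilon\le1$ and $0<t\le w_1\rho/(8J)$,*

$$
|\Delta^J_{tv}f(y)|\le2^J\sup_{\substack{|y'-y|\le Jt\\|u|\le\epsilon t}}|\Delta_u^Jf(y')|
+C\,[F]\,\epsilon^{-\frac{d-1}2}\,t^\alpha\,w_1^{\frac12-s}\prod_{j=2}^d(t+w_j)^{1/2}, \tag{10}
$$

*where $C$ depends only on $H,\alpha,\rho,J$.*

*Proof.* Put $\tau=t/w_1$. For $d=1$, the claim follows from Lemma B.2 with $q=0$. For $d\ge2$ and $z\in\mathbb R^{d-1}$, let

$$
G(z)=\Delta^J_{\tau e_1}F(0,z)=\Delta_{tv}^Jf\big(y+A(0,z)\big).
$$

Define the box

$$
Z=\prod_{j=2}^d[-\ell_j,\ell_j],\qquad\ell_j=\frac{\rho}{8Jd}\cdot\frac{\epsilon t}{t+w_j}.
$$

For $z\in Z$ we have $|Jz|<\rho/8$, and $u=A(0,z)$ satisfies $|u|\le\epsilon t$. Expanding $\Delta_z^JG(0)$ gives

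$$
|G(0)|\le|\Delta_z^JG(0)|+\sum_{i=1}^J\binom Ji|G(iz)|. \tag{11}
$$

Since $\Delta^J_zG(0)=\Delta^J_{tv}\Delta_u^Jf(y)$, the first term on the right is bounded by the first term in (10).

Now average (11) over $z\in Z$. By the Cauchy–Schwarz inequality and Lemma B.2 with $q=d-1$, the average of $|G(iz)|$ is at most

$$
|Z|^{-1/2}\|G\|_{L^2(|z|<\rho/8)}\le C\,[F]\,\tau^{\alpha+\frac{d-1}2}\prod_{j=2}^d\Big(\frac{t+w_j}{\epsilon t}\Big)^{1/2}.
$$

Substituting $\tau=t/w_1$ gives the second term in (10). $\blacksquare$

*Proof of Theorem 2.* Let $\rho=\min\{1,R\}$, and fix an integer $J>\max\{\alpha',\alpha+d+1\}$. Take $t_0$ and $R'$ from (3). Enlarge $R'$ if necessary so that some unit vector $f_0\in H'$ is nonzero at a point $y_0$ with $|y_0|\le R'$. Let $N$ denote the left side of the theorem, and assume that it is finite. All constants below are independent of $W$.

*Large scales.* If $k$ is the kernel of $H$, then

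$$
0<|f_0(y_0)|=|(\mathcal K_{W,y_0}f_0)(0)|\le k(0,0)^{1/2}N .
$$

Hence $N\ge c$. For $t\in(0,1]$ with $t\ge w_1$, we have $\lambda_W(t)\le2^{s/2}t^{\alpha'}\le2^{s/2}$. Thus $N\ge c\lambda_W(t)$ in this range. This also settles the case $W=0$.

*Small scales.* Let $t_1=\min\{t_0,\rho/(8J)\}$ and $0<t\le t_1\min\{1,w_1\}$. By (3), there are $f$ in the unit ball of $H'$, a point $y$ with $|y|\le R'$, and a unit vector $v$ such that $|\Delta_{tv}^Jf(y)|\ge ct^{\alpha'}$. By (9), $[F]\le N$. Since $H'$ is $\alpha'$-smooth, (10) gives

$$
c\,t^{\alpha'}\le C(\epsilon t)^{\alpha'}+CN\epsilon^{-\frac{d-1}2}t^\alpha w_1^{\frac12-s}\prod_{j=2}^d(t+w_j)^{1/2}.
$$

Fix $\epsilon$ so small that $C\epsilon^{\alpha'}\le c/2$. Since $t\le w_1$, we obtain

$$
N\ge c\,t^\gamma w_1^{s-\frac12}\prod_{j=2}^d(t+w_j)^{-1/2}\ge c\,\lambda_W(t).
$$

*The remaining scales.* By (2), $|d\log\lambda_W/d\log t|\le|\gamma|+s+d/2$. Hence $\lambda_W(t)\le C\lambda_W(t_1t)$. The small-scale estimate therefore extends to all $t\le\min\{1,w_1\}$. Taking the supremum over $t\in(0,1]$ proves the theorem. $\blacksquare$

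### C.3 One space for all layers

**Lemma C.2 (Consequences of affine invariance).** *Let $H$ be an affine-invariant RKHS on $\mathbb R^d$.*

*(a) The norms $\|\mathcal K_\phi\|$ are bounded on compact subsets of the affine group.*

*(b) If $H\subset C^\infty$, then $H$ is finite dimensional.*

*(c) Each $f\in H$ is a pointwise limit of functions in $H\cap C^\infty$ with norms at most $C\|f\|$.*

*Proof.* (a) The sets $\{\phi:\|\mathcal K_\phi\|\le j\}$, $j\in\mathbb N$, cover the group. They are closed, because balls of $H$ are closed under pointwise limits. By Baire's theorem, one of them contains a nonempty open set. Finitely many group translates of that set cover any given compact set, and the operator norm is submultiplicative.

(b) For each multi-index $\nu$, the functional $f\mapsto\partial^\nu f(0)$ is a pointwise limit of bounded functionals, and so is bounded. Applying it to $f(2^p\,\cdot)$ gives

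$$
2^{p|\nu|}|\partial^\nu f(0)|\le C_\nu\|\mathcal K_{2I}\|^p\|f\|,\qquad p\in\mathbb N .
$$

Thus $\partial^\nu f(0)=0$ whenever $2^{|\nu|}>\|\mathcal K_{2I}\|$. The same holds for every translate of $f$. Hence $H$ consists of polynomials of bounded degree.

(c) Mollify $f$ with smooth probability densities supported in shrinking balls inside $B_1$. Each mollification is a pointwise limit of convex combinations of translates $f(\cdot+b)$ with $|b|\le1$. By (a), it belongs to $H$ and has norm at most $C\|f\|$. The mollifications converge pointwise to $f$ by continuity. $\blacksquare$

*Proof of Theorem 4.* Lemma C.2(b) shows that $\alpha_*<\infty$.

*Part (b).* Suppose that a singular $W\ne0$ preserves $H$. By Lemma C.2(a), $N(W,U)<\infty$ for every ball $U$. Theorem 3 then shows that $H$ is $(\alpha+\frac12)$-smooth whenever it is $\alpha$-smooth. Starting from $\alpha=0$, this contradicts $\alpha_*<\infty$.

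*Part (a): choice of parameters.* Let $W$ be symmetric and invertible. Suppose that

$$
\|\mathcal K_W\|\le\theta\,w_1^{\alpha_*+d/2}|\det W|^{-1/2}\qquad\text{for some }\theta\in(0,1).
$$

We show that $H$ is then $\beta$-smooth for some $\beta>\alpha_*$. Put

$$
\eta=\frac1{2+2|\log w_d|},\qquad\delta=\frac\eta2\log\frac1\theta .
$$

Choose $\alpha\in[0,\alpha_*]$ such that $H$ is $\alpha$-smooth, $\beta:=\alpha+\delta>\alpha_*$, and $w_1^{\alpha_*-\alpha}\le\theta^{-1/2}$. If $\alpha_*=0$, take $\alpha=0$. Fix an integer $J\ge\beta+d+1$, and fix $\epsilon\in(0,\frac12]$ with $2^J\epsilon^{\min\{1,\beta\}}\le\frac12$.

*A gain from powers of $W$.* Fix $R>0$ and $f\in H\cap C^\infty$ with $\|f\|\le1$. For $0<t\le(8J)^{-2}$, let $p=\lfloor\eta\log(1/t)\rfloor$. The singular values of $W^p$ satisfy

$$
w_j^p\ge t^{1/2}\ge8Jt .
$$

Lemma C.1 therefore applies to $W^p$ with $\rho=1$.

Let $|y|\le R+1$. The map $x\mapsto y+Q'W^pQ_0(Qx+a)$ consists of $W^p$ between two rigid motions from a compact set. By Lemma C.2(a), $[F]\le C\|\mathcal K_W\|^p$. Since $t\le w_j^p$, the second term in (10) is at most

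$$
C\|\mathcal K_W\|^p\,t^\alpha\,w_1^{-p(\alpha+d/2)}|\det W|^{p/2}
\le C\,t^\alpha\big(\theta w_1^{\alpha_*-\alpha}\big)^p
\le C\,t^\alpha\theta^{p/2}\le C\,t^\beta .
$$

Here $C$ does not depend on $f$ or $t$. Define

$$
\omega(r,t)=\sup\{|\Delta_h^Jf(y)|:|y|\le r,\ |h|\le t\}.
$$

Applying the preceding estimate at each step length $|h|\le t$ gives

$$
\omega(r,t)\le2^J\omega(r+Jt,\epsilon t)+Ct^\beta,\qquad r\le R+1,\quad t\le(8J)^{-2}.
$$

*Iteration.* Start at $r=R$ and iterate $i$ times. The radii stay below $R+2Jt\le R+1$, and $2^J\epsilon^\beta\le\frac12$. Hence

$$
\omega(R,t)\le2^{Ji}\omega(R+1,\epsilon^it)+2Ct^\beta .
$$

Since $f$ is smooth, the first term is at most $C_f(2^J\epsilon)^i$, which tends to zero. Thus $\omega(R,t)\le2Ct^\beta$ for every smooth $f$ in the unit ball. By Lemma C.2(c), the estimate extends to the whole unit ball with a larger constant. As $R$ was arbitrary, $H$ is $\beta$-smooth. This contradicts $\beta>\alpha_*$ and proves (a) for symmetric matrices.

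*General matrices.* Write $W=QS$, with $Q$ orthogonal and $S$ symmetric positive definite. Then $\mathcal K_S=\mathcal K_W\mathcal K_{Q^\top}$, and $S$ has the same norm and absolute determinant as $W$. The claim follows from the symmetric case and Lemma C.2(a). $\blacksquare$
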